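\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\sc Testing for a variance break at an unknown date without the logarithmic penalty}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\em Abstract:} We test a Lipschitz variance against a break at an unknown date. The minimax rate for this problem is $(\log n/n)^{1/3}$, and sliding window tests miss smaller breaks even if the variance is otherwise constant. We construct a test that is valid on the whole Lipschitz class and detects every break of larger order than $n^{-1/3}$, provided the slope of the variance has a logarithmic modulus of continuity near the break. Knowing the date would not improve this rate. More generally, we find the detection boundary, with its constants, as a function of the regularity of the smooth changes. One test attains it without knowing this regularity or the error distribution. For observed errors its level is guaranteed in finite samples, with no moment condition.

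\medskip
\noindent{\em Keywords:} Time-varying variance; Variance breaks; Detection boundary; Sample splitting.

\section{Introduction}

The cumulative sum of squares tests of Incl\'an and Tiao (1994) and Sans\'o \emph{et al.} (2004) react to any departure from a constant variance. Ben Hajria, Khardani and Ra\"issi (2017), hereafter BKR, showed that these tests mistake a gradual change for a break. They therefore took a Lipschitz variance as the null hypothesis. Their main result (Propositions 4 and 5) states the validity and consistency of a test corrected by a polynomial fit. It concerns a break of fixed size in the middle of a given subsample, and it assumes a Taylor expansion of the variance and more than four moments.

Unknown dates are usually handled by sliding a window along the sample. See Wu and Zhao (2007) and Wu and Zhou (2019) for trends, and Casini and Perron (2021) for spectra. The closest work is Bibinger, Jirak and Vetter (2017), on the volatility of a semimartingale. In the Lipschitz case their Theorems 4.1 and 4.2 give the minimax rate $(\log n/n)^{1/3}$. At a known date the problem is of regression discontinuity type and the rate is $n^{-1/3}$; see Donoho (1994) and Armstrong and Koles\'ar (2018) for the Gaussian theory. Brutsche and Riepl (2026) obtain exact constants for a different null hypothesis, that of constant volatility.

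We show that ignorance of the date does not by itself force the logarithm. Let $\delta$ be the jump of the log standard deviation, and $I$ the Fisher information of the errors for scale. At level $\alpha$, the boundary between detectable and undetectable breaks is
\begin{equation}\label{boundary}
nI\delta^3=\max\{24\,\lambda\log(N/\alpha),\ 16\,\omega\log n\}.
\end{equation}
Here $\lambda$ is the gap between the Lipschitz bound and the slope at the break, $\omega\to0$ bounds the local oscillation of the slope, and $N-1$ counts the places where this bound fails. When the right side is bounded, power tending to one requires exactly $n\delta^3\to\infty$. These parameters describe the alternative only. The null hypothesis remains the full Lipschitz class, and the test uses none of them. In the worst case the test keeps the rate of Bibinger \emph{et al.} (2017). With an estimated Lipschitz constant, it is valid and consistent under weaker assumptions than those of BKR. To our knowledge, the removal of the logarithm and the boundary \eqref{boundary} are new.

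Several devices are borrowed. Choosing what to test from one part of the data goes back to Cox (1975), and Rubin \emph{et al.} (2006) learn multiple testing weights in this way. We screen by local maxima as Niu and Zhang (2012) do. We form and average betting scores as in Shafer (2021) and Vovk and Wang (2021), and we minimize over a confidence set as in Berger and Boos (1994). The triangular weights come from the known date theory. The lower bounds use the truncated second moment method (see Ingster and Suslina (2003)).

Section \ref{S2} describes the model and the limits of the existing tests. Section \ref{S3} presents the new test and the main result, Propositions \ref{upper} and \ref{lower}. Section \ref{S4} gives examples. The proofs come last.

We write $[\cdot]$ for the integer part and $\Lip(L)$ for the $L$-Lipschitz functions on $[0,1]$. For a differentiable function $\varphi$ we put $\dot\varphi(x)=x\varphi'(x)$. The letter $M$ denotes positive constants which do not depend on $n$ and may differ between occurrences.

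\section{Limitations of the tests based on fixed or sliding subsamples}\label{S2}

With $X_{t-1}=(x_{t-1},\dots,x_{t-m})'$, the model is
\[
x_t=\theta_0'X_{t-1}+u_t,\qquad u_t=g(t/n)\epsilon_t,\qquad t=1,\dots,n.
\]
The $\epsilon_t$ are i.i.d., with a law that does not depend on $n$ and is not the point mass at zero. We work with $f=\log g$. The following assumption is in force throughout.

\medskip
\noindent{\bf Assumption A0.} Either $m=0$, so that the $u_t$ are observed, or the following conditions hold. The $\epsilon_t$ have mean zero and variance one, the autoregressive polynomial has no root in the closed unit disc, $X_0=O_p(1)$ is observed, and an estimator with $\sqrt n(\hat\theta-\theta_0)=O_p(1)$ is available. If $f$ depends on $n$, these conditions are meant along the sequence considered.

\medskip
\noindent{\bf Assumption A1 (no break).} The function $f$ is Lipschitz.

\medskip
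\noindent{\bf Assumption A1' (a break).} We have $f(r)=v(r)+\delta\1_{\{r>\tau\}}$, where $v$ is Lipschitz, $\delta\ne0$ and $0<\tau<1$.

\medskip
For $g$ bounded away from zero, as in Section 3 of BKR, {\bf A1} and {\bf A1'} are their hypotheses without the moment condition. Following Ruckdeschel and Rieder (2010), we define the information for scale by a variational formula:
\begin{equation}\label{info}
I=\sup_{\varphi\in C_c^\infty(\mathbb R)}\{2E\dot\varphi(\epsilon_1)-\Var\,\varphi(\epsilon_1)\}\in(0,\infty].
\end{equation}
For positivity, take a small multiple of a function with $\dot\varphi\ge0$ everywhere and $\dot\varphi(x)>0$ for $0<|x|<M$, with $M$ large. The next assumption is needed only for the negative results.

\medskip
\noindent{\bf Assumption A2.} We have $m=0$, and $\epsilon_1$ has a positive $C^2$ density $p$. With $\rho(x)=-1-xp'(x)/p(x)$, the variable $\sup_{|y|\le y_0}\{\rho^2(e^y\epsilon_1)+|\dot\rho(e^y\epsilon_1)|\}$ is integrable for some $y_0>0$.

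\medskip
This covers the Gaussian, logistic and Student laws. It implies $I=E\rho^2(\epsilon_1)$ (Lemma \ref{lr}).

We first note that the null limit in Proposition 4 of BKR, $\sup|W|$ for a Brownian bridge $W$, needs a correction. Take $m=0$, $g=1$, standard Gaussian errors and a linear fit $\hat g^2$ on $q$ observations. The function $\hat g^{-2}-1$ is uniformly $O_p(q^{-1/2})$, and it is monotone with probability tending to one. By summation by parts, the partial sums of $u_t^2/\hat g^2(t/n)-1$ differ by $O_p(1)$ from those of the regression residuals $u_t^2-\hat g^2(t/n)$. Donsker's theorem then gives the limit
\[
\sup_{0\le r\le1}\Big|W(r)-6r(1-r)\int_0^1W(x)\,dx\Big|.
\]
The process inside is the generalized bridge of MacNeill (1978). Its largest variance is $1/12$ rather than $1/4$, so the two suprema have different tails.

Now consider an unknown date. A \emph{sliding test} rejects when $(u_{t+1},\dots,u_{t+Q})\in\mathcal R_n$ for some $0\le t\le n-Q$. Here $Q\le n^{1-c}$ for a fixed $c>0$, and $\mathcal R_n$ is a Borel set invariant under multiplication by positive constants. The overlapping block ratio test of Bibinger \emph{et al.} (2017) is of this kind, whatever its critical value. So is any maximum of scale invariant statistics over positions and over window lengths up to $Q$, when it can be written in this form.

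\begin{prop}\label{slide}
Assume {\bf A2}. Suppose that a sliding test has size at most $\alpha<1$ on $\Lip(L)$, where $L>0$. If $\delta_n>0$ and $n\delta_n^3=o(\log n)$, its power against $f=\delta_n\1_{\{r>1/2\}}$ is at most $\alpha+o(1)$.
\end{prop}

The null hypothesis allows many steep ramps, each resembling a break, and a sliding test must guard against all of them. However, the sample itself reveals how many such places there are. The test below uses this information.

\section{Testing for a variance break on subsamples chosen from the data}\label{S3}

Fix $L>0$ for the moment, and put $b=\lceil n^{2/3}\rceil$. Let $\Phi$ be a countable set of compactly supported $C^2$ functions such that each element of $C_c^\infty(\mathbb R)$ is a $C^1$ limit of elements of $\Phi$ supported in a common compact set. Cubic splines with dyadic knots and rational coefficients will do. Put $\|\varphi\|=\sup(|\varphi|+|\dot\varphi|+|\ddot\varphi|)$.

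A \emph{tuning vector} is $\xi=(s,\varphi,k,z_1,z_2)$, where $s=\pm1$, $\varphi\in\Phi$, $k\ge3$ is an integer, and $z_1,z_2$ are positive rationals. Given $\xi$ and integers $i\ge1$ and $1\le\nu\le ki$, set
\[
q=ib,\qquad c_l=\nu b+lkq\quad(l\in\mathbb Z).
\]
The \emph{subsample} with centre $c_l$ is $\{t:|t-c_l|<q\}$. The \emph{gap} following it is $\{t:c_l+q\le t<c_{l+1}-q\}$. The subsamples are used for testing, and the gaps decide how much weight each subsample receives.

\medskip
\noindent{\bf The statistic of a subsample.} For a centre $c$ and $1\le j<q$, let
\[
U_j^+=e^{-Lj/n}u_{c+sj},\qquad U_j^-=e^{Lj/n}u_{c-sj},\qquad w_j=(q-j)/n.
\]
The exponential factors remove the steepest drift allowed by the null hypothesis. Define $e(c)=\min(e_1,e_2)$, where
\[
e_1=\prod_{j<q}\big(1+w_j\{\varphi(U_j^+)-\varphi(U_j^-)\}\big),\qquad
e_2=\prod_{j<q}\big(1+w_j\{\dot\varphi(U_j^+)-4L\|\varphi\|q/n\}\big).
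\]
The second product protects the level when the mean of $\varphi$ is not increasing in the scale. We set $e(c)=0$ if the subsample is not contained in $\{1,\dots,n\}$ or if $(2+4L)\|\varphi\|q/n>1/2$. In all other cases every factor is at least $1/2$.

\medskip
\noindent{\bf The weights.} Let $Y_l$ be the average of $\varphi(u_t)$ over the gap following $c_l$. Put
\[
h=k+\Big\lceil\frac{z_1n^2\log n}{kq^3}\Big\rceil,\qquad
\bar\kappa=\frac{(h-1)(2h-1)}{6k^2h^2},\qquad \kappa_j=(1-j/h)_+-\bar\kappa,
\]
\[
C_l=\frac{2s}{h}\sum_{j=1}^{kh}\kappa_j\,(Y_{l+j-1}-Y_{l-j}).
\]
The constant $\bar\kappa$ makes this contrast vanish on linear trends. The centre $c_l$ is \emph{selected} if
\[
C_l>z_2q/n\quad\text{and}\quad C_l>C_{l+d}\ \text{ for all }0<|d|\le h/4,
\]
all these contrasts being computable from the sample. Divide $(0,n]$ into $i$ intervals of equal length, called \emph{zones}. Let $R$ be the number of centres in $(0,n]$, and $R_l$ the number of selected centres in the zone of $c_l$. With $0/0=0$, set
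\[
\pi_l=\frac1{2R}+\frac{\1_{\{c_l\text{ is selected}\}}}{2iR_l},\qquad 0<c_l\le n.
\]
These weights sum to at most one.

\medskip
\noindent{\bf The test.} Choose numbers $\varpi_\xi>0$, free of $n$, with sum one. Define
\begin{equation}\label{stat}
V_n(u)=\sum_\xi\varpi_\xi\sum_{i\ge1}\frac1{i(i+1)}\,\frac1{ki}\sum_{\nu=1}^{ki}\ \sum_{l:\,0<c_l\le n}\pi_l\,e(c_l).
\end{equation}
If $m=0$, let $S_n(L)=V_n(u)$. Otherwise let
\[
S_n(L)=\inf_{|\theta-\hat\theta|\le r_n}V_n(u(\theta)),\qquad u_t(\theta)=x_t-\theta'X_{t-1},\qquad r_n=n^{-2/5}.
\]
Probability spaces are taken complete, so that this infimum is measurable. The test rejects when $S_n(L)\ge1/\alpha$. The results and proofs are unchanged if $\xi$ is restricted to finite sets that increase with $n$ and exhaust the tuning vectors.

\begin{prop}\label{level}
For every $n$, every law of $\epsilon_1$, every $f\in\Lip(L)$ and every $\alpha\in(0,1)$,
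\[
P(S_n(L)\ge1/\alpha)\le\alpha+P(|\hat\theta-\theta_0|>r_n).
\]
The last term is absent if $m=0$.
\end{prop}

We now describe the alternatives. Let $\ell_n=n^{-1/3}\log n$. A point $r$ is \emph{$\omega$-regular} for a Lipschitz function $v$ if the essential oscillation of $v'$ on $[r-\ell_n,r+\ell_n]\cap[0,1]$ is at most $\omega$. Fix $0<\tau_0\le1/4$, $M_0\ge L$ and $0<\lambda\le2L$. Let $\mathcal A_n(\delta,\lambda,N,\omega)$ be the set of functions $f=v+s\delta\1_{\{r>\tau\}}$, with $s=\pm1$, such that:
\begin{description}
\item[(a)] $v\in\Lip(L)$, $|v|\le M_0$, $\tau_0\le\tau\le1-\tau_0$, and $sv'\ge L-\lambda$ almost everywhere within distance $\delta/\lambda$ of $\tau$;
\item[(b)] $\tau$ is $\omega$-regular, and the points of $[\tau-\tau_0,\tau+\tau_0]$ that are not $\omega$-regular can be covered by $N-1$ intervals of length $2\ell_n$.
\end{description}
The slope condition in (a) always holds with $\lambda=2L$. If $v$ has a bounded second derivative, (b) holds with $N=1$ and $\omega=O(\ell_n)$. Each kink away from $\tau$ adds at most one to $N$.

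For integers $N_n\ge1$ and numbers $\omega_n\ge0$ and $\alpha_n\in(0,1)$, put
\[
B_n=\max\{24\lambda\log(N_n/\alpha_n),\ 16\omega_n\log n\}.
\]

\begin{prop}\label{upper}
Let $\delta_n\to0$, $n\delta_n^3\to\infty$ and $\omega_n\to0$. Suppose that
\[
\liminf_{n\to\infty}\ n\delta_n^3/B_n>1/I.
\]
Then $P(S_n(L)\ge1/\alpha_n)\to1$ along every sequence $f_n\in\mathcal A_n(\delta_n,\lambda,N_n,\omega_n)$. If condition (b) is dropped, the same holds with $B_n$ replaced by $24\lambda\log(n^{1/3}/\alpha_n)$.
\end{prop}

The next result shows that neither constant in $B_n$ can be lowered, and that $n\delta_n^3\to\infty$ is necessary. The competing tests may use the error density and all the parameters of the class.

\begin{prop}\label{lower}
Assume {\bf A2} and let $0<\delta_n\to0$. Let $T_n$ be any tests of size at most $\alpha_n$ on $\Lip(L)$, where $\sup_n\alpha_n<1$.
\begin{description}
\item[(i)] Suppose that $n\delta_n^3\to\infty$, $\omega_n\to0$ and $N_n(\ell_n+\delta_n)\to0$. If $\limsup n\delta_n^3/B_n<1/I$, then
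\[
\inf_{f\in\mathcal A_n(\delta_n,\lambda,N_n,\omega_n)}E_fT_n\le\alpha_n+o(1).
\]
\item[(ii)] Fix $\tau\in(0,1)$ and a function $v\in\Lip(L)$ which is $C^1$ near $\tau$, with $\lambda=L-v'(\tau)>0$. Let $f_n=v+\delta_n\1_{\{r>\tau\}}$. If $n\delta_n^3=O(1)$, then $\limsup E_{f_n}T_n<1$. If $n\delta_n^3\to\infty$ and $\limsup nI\delta_n^3/\log(1/\alpha_n)<24\lambda$, then $E_{f_n}T_n\to0$.
\end{description}
\end{prop}

In (ii) the competitor may be designed for the single alternative $f_n$. Suppose that, in a neighbourhood of $\tau$,
\begin{equation}\label{logmod}
|v'(r)-v'(r')|\le M/\log(1/|r-r'|).
\end{equation}
Then (b) holds with $N_n=1$, $\omega_n\log n=O(1)$ and a small $\tau_0$. Condition (a) holds with any constant in $(\lambda,2L]$, or with $2L$ itself. Thus our test has the same boundary as the best test that knows the date, the size of the break, the smooth component and the error density.

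Finally we dispense with the knowledge of $L$. Cut the sample into complete blocks of length $n_1=[n/\log n]$, and let $\bar U_j$ be the average of $|u_t(\hat\theta)|$ on block $j$. Let $\tilde L$ be the third largest of the numbers $(n/n_1)|\log(\bar U_{j+1}/\bar U_j)|$, or zero if this is undefined. Fix $\zeta>0$ and put
\[
\hat S_n=\min\{S_n(L):\ L\in\zeta\mathbb N,\ \tilde L<L<\tilde L+2\zeta\}.
\]

\begin{prop}\label{free}\leavevmode
\begin{description}
\item[(i)] Under {\bf A1}, $\limsup P(\hat S_n\ge1/\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
\item[(ii)] Under {\bf A1'}, $\hat S_n\to\infty$ in probability.
\item[(iii)] Let $f_n=v+\delta_n\1_{\{r>\tau\}}$, with a fixed Lipschitz $v$, a fixed $\tau\in(0,1)$ and $\delta_n\to0$. Then $\hat S_n\to\infty$ in probability if $n|\delta_n|^3/\log n\to\infty$. Under \eqref{logmod}, it suffices that $n|\delta_n|^3\to\infty$.
\end{description}
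\end{prop}

Parts (i) and (ii) provide the valid and consistent test sought by BKR, with no Taylor expansion, no fourth moment and no information on the date. The level is controlled by an inequality, so the test may be conservative.

\section{Illustrative examples}\label{S4}

We evaluate the boundary in three situations, at a fixed level and under {\bf A2}. These are asymptotic calculations; we have not studied the power in small samples.

The simulations of BKR use logistic errors and the smooth variance $-2.7+1.5e^{1+r}+0.2\sin(5\pi r)$. It satisfies \eqref{logmod} at every date. A jump of size $n^{-1/3}\log\log n$ in $\log g$ is therefore detected with probability tending to one. By Proposition \ref{slide}, valid sliding tests have trivial power against a jump of this size, even on a constant background.

Next take $N_n=1$ and $\omega_n=(\log n)^{-a}$ with $0<a<1$. The boundary is
\[
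\delta_n=(16/I)^{1/3}\,n^{-1/3}(\log n)^{(1-a)/3}.
\]
It does not depend on $L$. More generally, for $N_n=1$ the rate $n^{-1/3}$ is attainable if and only if $\omega_n=O(1/\log n)$.

Finally take $\omega_n=0$ and $N_n\to\infty$ with $N_n\ell_n\to0$. This includes piecewise linear $v$ with $N_n-1$ kinks away from the break. The boundary is $\{24\lambda\log N_n/(nI)\}^{1/3}$. It reaches the order $(\log n/n)^{1/3}$ only when the number of kinks is a power of $n$.

\section*{Proofs}

We often omit the index $n$. For $a>0$ let
\[
\psi_a(x)=(\delta/2-a|x|)_+\,(\1_{\{x>0\}}-\1_{\{x\le0\}}).
\]
The function $\delta\1_{\{x>0\}}-\psi_a(x)$ is a continuous ramp from $0$ to $\delta$, with slope $a$ on $|x|<\delta/(2a)$. We always have $\sum_t\psi_a^2(t/n-\tau)\le\delta^2(n\delta/a+1)$. If $n\delta/a\to\infty$ and the support of $\psi_a(\cdot-\tau)$ lies in $(0,1)$, then
\begin{equation}\label{energy}
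\sum_t\psi_a^2(t/n-\tau)\sim n\delta^3/(12a).
\end{equation}

\begin{lem}\label{lr}
Under {\bf A2}, $I=E\rho^2(\epsilon_1)$. Suppose that $\sup|f-f_0|\to0$, and let $K=(I/2)\sum_t(f-f_0)^2(t/n)$. Then, under $P_f$, $\log(dP_f/dP_{f_0})$ has mean $(1+o(1))K$ and variance $O(K)$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lr}.}
The derivatives $(xp)'=-\rho p$ and $(xp\rho)'=(\dot\rho-\rho^2)p$ are integrable, so $xp$ and $xp\rho$ have limits at $\pm\infty$. These limits vanish because $p$ and $p\rho$ are integrable. Hence $E\rho=0$ and $E\dot\rho=E\rho^2$. For $\varphi\in C_c^\infty$, integration by parts gives $E\dot\varphi=E\varphi\rho$. The expression in \eqref{info} therefore equals $E\rho^2-\Var(\varphi-\rho)$, whose supremum is $E\rho^2$.

The $t$-th term of the log likelihood ratio is $-y+\log p(\epsilon_t)-\log p(e^y\epsilon_t)$, evaluated at $y=(f-f_0)(t/n)$. It vanishes at $y=0$, and its first two derivatives are $\rho(e^y\epsilon_t)$ and $\dot\rho(e^y\epsilon_t)$. By Taylor's formula and dominated convergence, its mean is $(I/2+o(1))y^2$ and its second moment is $O(y^2)$. The terms are independent.\hfill$\square$

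\medskip
\noindent{\bf Proof of Proposition \ref{slide}.}
By scale invariance, the windows lying on one side of the break give the same decisions as under $f=0$. One of them rejects with probability at most $\alpha$. Let $A$ be the event that some window straddling the break rejects, and let $f_0=f-\psi_L(\cdot-1/2)$.

Translate the ramp $f_0$, together with the event $A$, by multiples of $2Q+\lceil n\delta/L\rceil$ observations. For some $c'>0$ and large $n$, at least $J\ge n^{c'}$ translates fit in the sample. The sum of the translated ramps belongs to $\Lip(L)$. Under this function the translated events are independent, and by scale invariance each has probability $P_{f_0}(A)$. Thus $(1-P_{f_0}(A))^J\ge1-\alpha$, which gives $P_{f_0}(A)\le Mn^{-c'}$. Now
\[
P_f(A)\le n^{c'/2}P_{f_0}(A)+P_f\big(\log(dP_f/dP_{f_0})>(c'/2)\log n\big).
\]
The last term tends to zero by Lemma \ref{lr}, since $K=o(\log n)$.\hfill$\square$

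\medskip
\noindent{\bf Proof of Proposition \ref{level}.}
Fix $\xi$, $i$, $\nu$ and a centre $c$ for which $e(c)$ is not set to zero. Here and below let
\[
G(y)=E\varphi(e^y\epsilon_1),\qquad\text{so that}\quad G'(y)=E\dot\varphi(e^y\epsilon_1),\quad |G''|\le\|\varphi\|.
\]
We have $U_j^\pm=\exp(y_j^\pm)\epsilon_{c\pm sj}$, where $y_j^\pm=f((c\pm sj)/n)\mp Lj/n$. Since $f\in\Lip(L)$, we have $y_j^+\le f(c/n)\le y_j^-$. All these numbers lie in the interval of length $4Lq/n$ centred at $f(c/n)$.

If $G'\ge0$ on this interval, every factor of $e_1$ has mean at most one. Otherwise $G'\le4L\|\varphi\|q/n$ on the whole interval, and every factor of $e_2$ has mean at most one. In each product the factors are positive and independent. Hence $Ee(c)\le1$ in both cases.

The weights $\pi_l$ depend only on the gaps, so they are independent of the $e(c_l)$. It follows that $EV_n(u)\le1$. Finally, $S_n(L)\le V_n(u)$ when $|\hat\theta-\theta_0|\le r_n$, and Markov's inequality applies.\hfill$\square$

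\medskip
The next lemma controls the effect of estimating the autoregression.

\begin{lem}\label{res}
Let $m\ge1$, let $f_n$ be uniformly bounded, and fix $\xi$. With probability tending to one, the following holds for all $\theta$ with $|\theta-\hat\theta|\le r_n$. The average of $|u_t(\theta)-u_t|$ over any run of at least $b$ consecutive dates is at most $Mr_n$. Moreover, for all $i,\nu,l$, replacing $u$ by $u(\theta)$ changes $C_l$ by at most $Mr_n$, and changes $\log e(c_l)$ by at most $Mr_nq^2/n$ when $e(c_l)>0$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{res}.}
For some $\varrho<1$ we have $|X_{t-1}|\le M(\varrho^t|X_0|+\sum_{1\le j<t}\varrho^{t-j}|\epsilon_j|)$. The sum over a block of at most $b$ dates is thus bounded by $M|X_0|$ plus a variable whose mean and variance are at most $Mb$. Partition the sample into $O(n/b)$ such blocks. Since $n/b^2\to0$, Chebyshev's inequality shows that all the block sums are at most $Mb$ with probability tending to one. The first claim follows, because $|\theta-\theta_0|\le2r_n$ with probability tending to one.

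The other claims follow from the first. Indeed $\varphi$ and $\dot\varphi$ are Lipschitz, $\sum_j|\kappa_j|\le h$, $w_j\le q/n$, and all factors are at least $1/2$.\hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{upper}.}
By passing to subsequences, we may assume that the sign $s$ of the break is constant and that $f_n(\tau_n)\to f_*$. We may also assume that $n\delta^3/\log n$ is either bounded or tends to infinity. We bound \eqref{stat} from below by a single term, whose tuning vector has sign $s$ and does not depend on $n$.

Choose finite numbers $0<I'<I''<I$ such that $nI'\delta^3\ge B_n$ for large $n$. Take a function $\varphi_0$ for which the expression in \eqref{info} exceeds $I''$, and approximate $\lambda\varphi_0(e^{-f_*}\cdot)$ by an element $\varphi$ of $\Phi$. With $\gamma=G'(f_*)$ and $\sigma^2=\Var\,\varphi(e^{f_*}\epsilon_1)$, we can ensure that
\begin{equation}\label{score}
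2\lambda\gamma-\sigma^2>\lambda^2I''.
\end{equation}
By the arithmetic-geometric mean inequality, $\gamma>\sigma\sqrt{I''}$. In particular $\gamma>0$.

Take $i=[n\delta/(2\lambda b)]$. Then $i\to\infty$, $i^3$ is of exact order $n\delta^3$, and
\[
q\le n\delta/(2\lambda),\qquad q\sim n\delta/(2\lambda).
\]
Let $c^*$ be a multiple of $b$ nearest to $n\tau$. Once $k$ is fixed, we choose $\nu$ so that $c^*$ is a centre, say $c^*=c_{l^*}$.

\medskip
\noindent\emph{Step 1: the subsample containing the break.}
At $c=c^*$, the numbers $y_j^\pm$ tend to $f_*$ uniformly in $j$, and $|y_j^+-y_j^-|\le M\delta$. For $j>b$ the dates $c^*\pm j$ lie on opposite sides of the break. Condition (a) then gives
\[
y_j^+-y_j^-\ge\delta+2(L-\lambda)j/n-2Lj/n\ge2\lambda w_j.
\]
Let $Z_j=\varphi(U_j^+)-\varphi(U_j^-)$. Uniformly in $j$,
\[
|EZ_j|\le M\delta,\qquad EZ_j^2=2\sigma^2+o(1),\qquad EZ_j\ge(2\lambda\gamma-o(1))w_j\quad\text{if }j>b.
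\]
We have $\sum_jw_j^2\sim n\delta^3/(24\lambda^3)$, and $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$. The indices $j\le b$ contribute $O(b\delta^2)=o(n\delta^3)$. Therefore
\[
E\log e_1\ge(2\lambda\gamma-\sigma^2-o(1))\frac{n\delta^3}{24\lambda^3}.
\]
In the same way $E\log e_2\ge(\gamma-o(1))\sum_jw_j\ge n\delta^2/M$, which is of larger order. Both logarithms have variance $O(n\delta^3)$, and $r_nq^2/n=o(n\delta^3)$. By \eqref{score}, Chebyshev's inequality and Lemma \ref{res},
\begin{equation}\label{local}
\log e(c^*)\ge nI''\delta^3/(24\lambda)
\end{equation}
with probability tending to one, simultaneously for all $\theta$ in the infimum.

For large $n$ we have $R\le n^{1/3}$, so the coefficient of $e(c^*)$ in \eqref{stat} is at least $1/(Mi^3n^{1/3})$. Also $\log i=o(n\delta^3)$. Since (b) has not been used, this proves the last assertion of the proposition. It also proves the first when $n\delta^3/\log n\to\infty$. From now on, $n\delta^3=O(\log n)$.

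\medskip
\noindent\emph{Step 2: the remaining tuning constants.}
Since $\sigma^2I'<\gamma^2$, there are $\eta\in(0,1)$ and a rational $z_1>0$ such that $\beta=4\lambda^2z_1$ satisfies
\[
\sigma^2<(1-\eta)\beta\gamma^2/4,\qquad \beta I'/4<1-\eta.
\]
Choose $k\ge12/\eta$ so large that the first inequality still holds with $\sigma^2(k+1)/(k-2)$ in place of $\sigma^2$. Choose a rational $z_2$ with
\begin{equation}\label{thr}
(5-\eta)\gamma/6<z_2/(2\lambda)<5\gamma/6.
\end{equation}
The selection threshold is $z_2q/n\sim z_2\delta/(2\lambda)$.

Put $H=hkq/n$. By the definition of $h$,
\begin{equation}\label{H}
\frac{\beta\log n}{n\delta^2}\le H\le(1+o(1))\frac{\beta\log n}{n\delta^2}+M\delta.
\end{equation}
Hence $h=O(\log n)$, $H=o(\ell_n)$ and $\ell_n/H\le Mi^2$. Since $16\omega\log n\le nI'\delta^3$ and $\omega\to0$, we also have
\begin{equation}\label{omegaH}
\omega H\le(\beta I'/16+o(1))\,\delta.
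\end{equation}
Direct summation over $1\le j\le kh$ gives
\begin{equation}\label{mass}
\sum_j(1-j/h)_+(2j-1)=\sum_j\bar\kappa(2j-1)=\frac{(h-1)(2h-1)}6\le\frac{h^2}3.
\end{equation}
Using $\bar\kappa\le1/(3k^2)$ and $h\ge k$, we also get
\begin{equation}\label{kern}
\frac2h\sum_j\kappa_j\ge1-\frac2k,\qquad \sum_j\kappa_j^2\le\frac h3\Big(1+\frac1k\Big),\qquad \sum_j|\kappa_j|\le h.
\end{equation}

\noindent\emph{Step 3: means and variances of the contrasts.}
We consider only indices $l$ such that $c_l$ is in the zone of $c^*$ or $|l-l^*|\le h/4$. The contrast $C_l$ uses dates with $|t-c_l|\le knH$. Since $1/i+H\to0$, these dates are in the sample for large $n$, and $f(t/n)\to f_*$ uniformly over them.

Write $G(f(r))=F(r)+s\Delta\1_{\{r>\tau\}}$. Here $F$ is Lipschitz, $F'=G'(f)v'$ almost everywhere, and $\Delta\sim\gamma\delta$. Let $D_l$ be the contrast $C_l$ computed with $F(t/n)$ in place of $\varphi(u_t)$. The break lies between the gaps $l^*-1$ and $l^*$, so
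\begin{equation}\label{mean}
EC_{l^*+d}=D_{l^*+d}+\frac{2\Delta}h\sum_{|d|<j\le kh}\kappa_j.
\end{equation}

Suppose that $c_l/n$ is $\omega$-regular or that $l=l^*$. The interval of radius $(k+1)H$ around $c_l/n$ then lies within distance $\ell_n$ of a regular point, namely $c_l/n$ or $\tau$. On this interval the essential oscillation of $F'$ is at most $\Omega=(\gamma+o(1))\omega+M(\delta+H)$. By \eqref{omegaH} and $H(\delta+H)=o(\delta)$, for large $n$,
\begin{equation}\label{Om}
H\Omega\le(1-\eta)\gamma\delta/4.
\end{equation}
The $j$-th difference in $D_l$ is $(2j-1)H/h$ times an average of $F'$ over this interval. By \eqref{mass}, the two parts of $\kappa_j$ give nonnegative weights of equal total mass to these averages. Hence, for such $l$,
\begin{equation}\label{bias}
|D_l|\le\frac2h\cdot\frac Hh\cdot\frac{h^2}3\,\Omega\le(1-\eta)\gamma\delta/6.
\end{equation}

Each gap contains $(k-2)q$ dates. By \eqref{kern}, \eqref{H} and the choice of $k$,
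\begin{equation}\label{var}
\Var\,C_l\le\frac8{3nH}\,\frac{k+1}{k-2}\,(\sigma^2+o(1))\le\frac{2(1-\eta)\gamma^2\delta^2}{3\log n}.
\end{equation}

\noindent\emph{Step 4: few centres are selected.}
The variable $C_l-EC_l$ is a sum of independent centred terms, each bounded by $M/(nH)=O(\delta^2/\log n)$. Bernstein's inequality and \eqref{var} give
\[
P(C_l-EC_l>2\gamma\delta/3)\le\exp\Big\{-\frac{(1-o(1))\log n}{3(1-\eta)}\Big\}=o(n^{-1/3}).
\]
There are at most $n^{1/3}$ centres, so with probability tending to one no such deviation occurs in the zone of $c^*$.

Suppose that $c_l$ is in this zone, and that $c_l/n$ is regular and farther than $\ell_n$ from $\tau$. Then $EC_l=D_l$. By \eqref{bias} and Lemma \ref{res}, $C_l\le(5-\eta)\gamma\delta/6+Mr_n$ for all $\theta$ in the infimum. Since $r_n=o(\delta)$, \eqref{thr} shows that $c_l$ is not selected.

By (b), the rescaled selected centres of this zone therefore lie in $N$ intervals of length $2\ell_n$. By the strict local maximum condition, they are more than $H/4$ apart. Thus, with probability tending to one and for all $\theta$ in the infimum,
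\begin{equation}\label{count}
R_{l^*}\le N(8\ell_n/H+1)\le MNi^2.
\end{equation}

\noindent\emph{Step 5: the centre $c^*$ is selected.}
By \eqref{kern}, \eqref{mean}, \eqref{bias} and $2/k\le\eta/6$, we have $EC_{l^*}\ge(5/6-o(1))\gamma\delta$. By \eqref{var}, $C_{l^*}-EC_{l^*}=o_p(\delta)$. In view of \eqref{thr} and Lemma \ref{res}, $C_{l^*}$ exceeds the threshold for all $\theta$ in the infimum, with probability tending to one.

Now let $0<|d|\le h/4$. For $j\le|d|$ we have $\kappa_j\ge2/3$. The last term of \eqref{mean} is thus smaller than its value at $d=0$ by at least $4\Delta|d|/(3h)\ge\gamma\delta|d|/h$.

If $l$ and $l+1$ are within $h/4$ of $l^*$, passing from $D_l$ to $D_{l+1}$ changes the $j$-th difference by $H/h$ times a difference of two averages of $F'$. Both averages are taken within distance $(k+1)H$ of $c^*/n$. By \eqref{kern} and \eqref{Om}, $|D_{l+1}-D_l|\le2H\Omega/h\le\gamma\delta/(2h)$. Consequently
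\[
E(C_{l^*}-C_{l^*+d})\ge\gamma\delta|d|/(2h).
\]

The coefficients of the gap averages in $(h/2)C_l$ form a sequence bounded by $1$, with total variation at most $4$. The difference between this sequence and its shift by $d$ is bounded by $2$ and has absolute sum at most $4|d|$. Its sum of squares is therefore at most $8|d|$. Hence the squared coefficients of the $\varphi(u_t)$ in $C_{l^*}-C_{l^*+d}$ sum to at most $M|d|/(h^2q)$. By Hoeffding's inequality,
\[
P\big(C_{l^*}-C_{l^*+d}\le\gamma\delta|d|/(4h)\big)\le\exp(-n\delta^3|d|/M).
\]
The sum of these bounds over $d\ne0$ tends to zero, because $n\delta^3\to\infty$. Since $r_n=o(\delta/h)$, Lemma \ref{res} shows that $c^*$ is selected for all $\theta$ in the infimum, with probability tending to one.

\medskip
By Step 5 and \eqref{count}, the coefficient of $e(c^*)$ in \eqref{stat} is at least $1/(MNi^6)$. With \eqref{local} we obtain, with probability tending to one,
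\[
\log S_n(L)\ge\frac{nI''\delta^3}{24\lambda}-\log N-\log(Mi^6)\ge\frac{nI'\delta^3}{24\lambda}-\log N\ge\log\frac1\alpha.\qquad\square
\]

\medskip
\noindent{\bf Proof of Proposition \ref{lower}.}
Let $f_0\in\Lip(L)$ and $f_j=f_0+\psi_a(\cdot-\tau_j)$ for $1\le j\le J$, where the perturbations have disjoint supports. The likelihood ratios $\Lambda_j=dP_{f_j}/dP_{f_0}$ are independent under $P_{f_0}$. Under this law, $J^{-1}\sum_j\Lambda_j\1_{\{\log\Lambda_j\le x\}}$ has mean at most $1$ and variance at most $e^x/J$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{mix}
\min_jE_{f_j}T_n\le\alpha+(\alpha e^x/J)^{1/2}+\max_jP_{f_j}(\log\Lambda_j>x).
\end{equation}
Put $K_a=nI\delta^3/(24a)$. By \eqref{energy}, Lemma \ref{lr} and Chebyshev's inequality, the last term tends to zero if $K_a\to\infty$ and $\limsup K_a/x<1$.

(i) By passing to subsequences, we may assume that the same term realizes the maximum in $B_n$ for all $n$. In both cases take $\tau_j=1/4+j/(2J)$ and $f_0(0)=0$. Call the support of $\psi_a(\cdot-\tau_j)$ the $j$-th \emph{site}. Then $f_j=v_j+\delta\1_{\{r>\tau_j\}}$, where $v_j$ is continuous, $v_j'=f_0'-a$ on site $j$, and $v_j'=f_0'$ elsewhere.

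Suppose first that $B_n=24\lambda\log(N/\alpha)$. Take $a=\lambda$ and $J=\lceil N/2\rceil$. Since $N(\ell_n+\delta)\to0$, the sites are eventually more than $2\ell_n$ apart. Let $f_0'=L$ on the sites and $f_0'=L-\lambda$ elsewhere. Then $f_0\in\Lip(L)$, and each $f_j$ satisfies (a).

The derivative $v_j'$ changes only at the $2(J-1)\le N-1$ endpoints of the other sites. So (b) holds, even with $\omega=0$. For some $\eta>0$ and large $n$ we have $K_\lambda\le(1-2\eta)\log(N/\alpha)$; in particular $N/\alpha\to\infty$. Take $x=(1-\eta)\log(N/\alpha)$. Then $\alpha e^x/J\le2(\alpha/N)^\eta\to0$, and \eqref{mix} gives the claim.

Suppose next that $B_n=16\omega\log n$. Take $a=2\omega$ and $J=[n^{1/3}/\log^2n]$. Since $\omega\log n\ge n\delta^3/M$, each site has length $O(\log n/(n\delta^2))=o(\ell_n)$. The sites are again eventually more than $2\ell_n$ apart. Let $f_0'=L-\lambda+2\omega$ on the sites and $f_0'=L-\lambda+\omega$ elsewhere. Then $v_j'=L-\lambda$ on site $j$. As soon as $2\omega\le\lambda$, we have $f_0\in\Lip(L)$ and (a) holds.

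An interval of length $2\ell_n$ meets at most one site. Hence every point is $\omega$-regular for $v_j$, and (b) holds. For some $\eta>0$ and large $n$,
\[
K_{2\omega}=\frac{nI\delta^3}{48\omega}\le(1-2\eta)\frac{\log n}3.
\]
With $x=(1-\eta)(\log n)/3$ we have $e^x/J\to0$, and \eqref{mix} again gives the claim.

(ii) For any fixed $0<a<\lambda$, the function $f_0=f_n-\psi_a(\cdot-\tau)$ belongs to $\Lip(L)$ for large $n$. If $n\delta^3=O(1)$, apply Lemma \ref{lr} with the two functions exchanged. It shows that the Kullback--Leibler divergence $E_{f_0}\log(dP_{f_0}/dP_{f_n})$ is bounded. By the data processing inequality, this divergence is at least
\[
(1-\alpha)\log\frac1{1-E_{f_n}T_n}-\log2.
\]
This proves the first claim. The conditions of the second claim imply $\alpha\to0$. Apply \eqref{mix} with $J=1$, with $a$ close to $\lambda$, and with $x=(1-\eta)\log(1/\alpha)$ for a small $\eta>0$.\hfill$\square$

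\medskip
\noindent{\bf Proof of Proposition \ref{free}.}
Let $L_*$ be the smallest Lipschitz constant of $v$, where $v=f$ under {\bf A1}. We first show that $\tilde L\to L_*$ in probability in all three cases. Let $\bar g_j$ be the average of $g(t/n)$ on block $j$.

If $m=0$, Assumption {\bf A0} does not guarantee that $E|\epsilon_1|$ is finite. For this proposition, as in BKR, {\bf A1}, {\bf A1'} and (iii) are understood with $g^2$ the variance of $u_t$, so that $0<E|\epsilon_1|<\infty$. Chebyshev's inequality and Lemma \ref{res} then give
\[
\max_j\big|\bar U_j-\bar g_jE|\epsilon_1|\big|=o_p(1/\log n).
\]
It is therefore enough to consider the numbers $d_j=(n/n_1)\log(\bar g_{j+1}/\bar g_j)$. When both blocks lie on the same side of the break, termwise comparison gives $|d_j|\le L_*$. This covers all but at most two indices.

Conversely, let $0\le L'<L_*$. There is an interval $[r,r']$ not containing $\tau$ such that $|v(r')-v(r)|>L'(r'-r)$. By telescoping, the average of the $d_j$ over the pairs of blocks in this interval tends to $(v(r')-v(r))/(r'-r)$. These $d_j$ are bounded and their number tends to infinity. So at least three of them eventually exceed $L'$ in absolute value. This proves the convergence of $\tilde L$.

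(i) Let $L_0$ be the smallest multiple of $\zeta$ strictly larger than $L_*$. With probability tending to one, $\hat S_n\le S_n(L_0)$. Now apply Proposition \ref{level}.

With probability tending to one, the minimum defining $\hat S_n$ involves only positive multiples of $\zeta$ in $[L_*,L_*+2\zeta]$. For (ii) and (iii) it thus suffices to prove that $S_n(L)\to\infty$ in probability for each of these finitely many $L$.

(ii) Let $s$ be the sign of the break, and let $y^+>y^-$ be the two one-sided limits of $f$ at $\tau$. The function described after \eqref{info} satisfies $G(y^+)>G(y^-)$ and $G'(y^+)>0$. By approximation, so does some $\varphi\in\Phi$.

Take $i=[n^{1/4}]$, any fixed $k,z_1,z_2$, and the centre $c^*$ defined as before. Then $b=o(q)$ and $q=o(n)$, so $y_j^\pm\to y^\pm$ uniformly in $j>b$. The expansion of Step 1 shows that $\log e_1$ and $\log e_2$ have mean at least $q^2/(Mn)$ and variance $O(q^3/n^2)$. Here $q^2/n$ is of exact order $n^{5/6}$, while the coefficient of $e(c^*)$ in \eqref{stat} is at least $1/(Mn^2)$. Chebyshev's inequality and Lemma \ref{res} give the claim.

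(iii) Apply Proposition \ref{upper} with $\lambda=2L$, a small $\tau_0$, a large $M_0$ and an arbitrary fixed $\alpha$. Its last assertion covers the case $n|\delta_n|^3/\log n\to\infty$. Under \eqref{logmod} we may take $N_n=1$ and $\omega_n=M/\log n$, so that $B_n$ is bounded.\hfill$\square$

\section*{References}
\begin{description}\small
\item Armstrong, T.B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.
\item Ben Hajria, R., Khardani, S. and Ra\"issi, H. (2017). Testing for breaks in variance structures with smooth changes. arXiv:1707.06904.
\item Berger, R.L. and Boos, D.D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.
\item Bibinger, M., Jirak, M. and Vetter, M. (2017). Nonparametric change-point analysis of volatility. \emph{Ann. Statist.} 45; arXiv:1502.00043.
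\item Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.
\item Casini, A. and Perron, P. (2021). Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031.
\item Cox, D.R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62.
\item Donoho, D.L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.
\item Incl\'an, C. and Tiao, G.C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. \emph{J. Amer. Statist. Assoc.} 89.
\item Ingster, Yu.I. and Suslina, I.A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item MacNeill, I.B. (1978). Properties of sequences of partial sums of polynomial regression residuals with applications to tests for change of regression at unknown times. \emph{Ann. Statist.} 6.
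\item Niu, Y.S. and Zhang, H. (2012). The screening and ranking algorithm to detect DNA copy number variations. \emph{Ann. Appl. Stat.} 6.
\item Rubin, D., Dudoit, S. and van der Laan, M. (2006). A method to increase the power of multiple testing procedures through sample splitting. \emph{Stat. Appl. Genet. Mol. Biol.} 5.
\item Ruckdeschel, P. and Rieder, H. (2010). Fisher information of scale. arXiv:1005.0983.
\item Sans\'o, A., Arag\'o, V. and Carrion, J.L. (2004). Testing for changes in the unconditional variance of financial time series. \emph{Revista de Econom\'ia Financiera} 4.
\item Shafer, G. (2021). Testing by betting: a strategy for statistical and scientific communication. \emph{J. Roy. Statist. Soc. A} 184.
\item Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. \emph{Ann. Statist.} 49.
\item Wu, W.B. and Zhao, Z. (2007). Inference of trends in time series. \emph{J. Roy. Statist. Soc. B} 69.
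\item Wu, W. and Zhou, Z. (2019). Multiscale jump testing and estimation under complex temporal dynamics. arXiv:1909.06307.
\end{description}

\end{document}
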